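# Convergence of the method of moving asymptotes with a line search and unbounded penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Zillober (1993) stabilized the method of moving asymptotes by a line search on an augmented Lagrangian. He proved that all accumulation points are stationary, under hypotheses which keep the penalty parameter bounded. We show that this parameter can diverge on a nondegenerate problem in one variable, and we give a convergence theory which allows for this. We assume that the subproblems have solutions with bounded multipliers and that the distances to the asymptotes stay between two positive constants. For the unchanged algorithm and $C^1$ data, every accumulation point of the designs is then stationary. If the data are real analytic, or semialgebraic with Lipschitz gradients, the whole sequence of designs converges and has finite length. Rates follow under linear independence and strict complementarity at the limit. With Lipschitz gradients alone, a Karush–Kuhn–Tucker (KKT) residual $\tau$ is reached in $O(\tau^{-3})$ iterations, and in $O(\tau^{-2})$ function evaluations after a small change of the algorithm.

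## 1 Introduction

Convex approximations are a standard tool for structural optimization problems

$$\min_{x\in X} f(x)\quad\text{s.t. } h_j(x)\le 0,\quad j=1\dots M. \tag{1}$$

Here $X=\{x\in\mathbb R^n\mid \underline x_i\le x_i\le \bar x_i\}$ with $\underline x_i<\bar x_i$, and all functions are continuously differentiable near $X$. By a stationary point we mean a KKT point.

The method of moving asymptotes (MMA) of Svanberg (1987) may cycle. Zillober (1993) therefore added a line search and called the result sequential convex programming (SCP). His main result, Theorem 3.11, says that every accumulation point is stationary if

- (Z1) the asymptotes are chosen by a continuous rule;
- (Z2) the subproblems are solvable with linearly independent active gradients, also at accumulation points;
- (Z3) the merit function and the subproblem select the same active set;
- (Z4) the dual step is bounded by a fixed multiple of the primal step.

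Conditions (Z3) and (Z4) serve to bound the penalty parameter. Without them he obtains only one stationary accumulation point. Section 5.1 shows that (Z4) and the bound can both fail on a very regular problem.

SCP was extended by Zillober (2001), with another penalty update, and by Lehmann (2011), who keeps selected constraints feasible. Svanberg (2002) replaced the line search by conservative approximations and proved convergence towards the set of KKT points. For sequential quadratic programming (SQP) with slack variables in the line search, Gill *et al.* (1992) allowed unbounded penalty parameters, assuming $C^2$ data, linear independence and strict complementarity. Bolte and Pauwels (2016) proved convergence of the whole sequence, with rates, for several SQP-type methods on semialgebraic or analytic problems. Their models must be upper approximations, and their penalty parameters become constant. Facchinei *et al.* (2021) obtained $O(\tau^{-2})$ iterations for convex approximation methods with a sufficiently small fixed step, under an extended Mangasarian–Fromovitz condition.

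We drop (Z3) and (Z4). Of (Z1) and (Z2) we keep only two consequences: bounds on the distances to the asymptotes, and solvable subproblems with bounded multipliers. All accumulation points of the designs remain stationary (Theorem 3.4). Our main result is that, with Lipschitz gradients and a Łojasiewicz inequality, the designs converge to a single stationary point (Theorem 3.8). This needs no bound on the penalty parameter, no upper approximations, no lower bound on the step sizes and no uniqueness of multipliers. To our knowledge, neither such a theorem nor a complexity bound (Theorem 3.10) was known for SCP.

Section 2 treats the subproblem, and Section 3 contains the algorithm and the convergence theory. In Section 4 an artificial variable lets us replace the assumption on the subproblems by a condition on (1) alone. Two examples follow in Section 5.

## 2 The MMA subproblem

We append the bounds $\underline x_i-x_i\le0$ and $x_i-\bar x_i\le 0$ to the constraints, so that $h=(h_1,\dots,h_m)^T$ with $m=M+2n$. Norms are Euclidean, and $z^\pm=\max(\pm z,0)$ componentwise. For $u\ge0$ put

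$$\mathcal L(x,u)=f(x)+u^Th(x),\qquad E(x,u)=\|\nabla_x\mathcal L(x,u)\|+\|h^+(x)\|+\sum_j u_j|h_j(x)|.$$

Thus $(x,u)$ is a KKT pair if and only if $E(x,u)=0$. Fix $\epsilon>0$ and $\omega\in(0,1)$.

*Definition 2.1.* Let $x\in X$ and $L_i<x_i<U_i$. For $g\in\{f,h_1,\dots,h_M\}$ the MMA approximation at $x$ is

$$\tilde g(z)=g(x)+\nabla g(x)^T(z-x)+\sum_i\big(|\partial_ig(x)|+\epsilon_g\big)\frac{(z_i-x_i)^2}{N_i(z)} .$$

Here $N_i(z)=U_i-z_i$ if $\partial_ig(x)\ge0$, and $N_i(z)=z_i-L_i$ otherwise. We take $\epsilon_g=\epsilon$ for the objective and $\epsilon_g=0$ for the constraints. For $j>M$ let $\tilde h_j=h_j$.

*Definition 2.2.* Let $X'$ be the set of $z\in X$ with $-\omega(x_i-L_i)\le z_i-x_i\le\omega(U_i-x_i)$ for all $i$. For $0\le\mu<1$ the subproblem $SP(x,\mu)$ is

$$\min_{z\in X'}\tilde f(z)\quad\text{s.t. }\tilde h_j(z)\le\mu h_j^+(x),\quad j=1\dots M.$$

Zillober's subproblem is $SP(x,0)$. Positive values of $\mu$ are needed only for Section 4.

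We write all constraints of the subproblem as $\tilde h(z)\le b$. For $j\le M$ we have $b_j=\mu h_j^+(x)$. For a lower bound $b_j=\min\{0,h_j(x)+\omega(x_i-L_i)\}$, and for an upper bound $b_j=\min\{0,h_j(x)+\omega(U_i-x_i)\}$. A KKT pair $(y,v)$ of the subproblem satisfies

$$\nabla\tilde f(y)+\sum_jv_j\nabla\tilde h_j(y)=0,\quad \tilde h(y)\le b,\quad v\ge0,\quad v^T(\tilde h(y)-b)=0. \tag{2}$$

*Definition 2.3.* A sequence of subproblems $SP(x^k,\mu_k)$ satisfies assumption (A) if there are positive constants $\ell_1,\ell_2,V,C_0$ and $\gamma\le\frac12$ such that, for all $k$,

- (A1) all distances $x_i^k-L_i^k$ and $U_i^k-x_i^k$ lie in $[\ell_1,\ell_2]$;
- (A2) a KKT pair $(y^k,v^k)$ with $\|v^k\|\le V$ is computed;
- (A3) $\mu_k\le\min\{1-\gamma,\ C_0\|h^+(x^k)\|\}$.

Condition (A3) is void for $\mu_k=0$. Condition (A1) follows from (Z1) by compactness, and it can be enforced for any rule by clipping. Condition (A2) follows from (Z2); see Lemma 3.7 and Theorem 3.8 of Zillober (1993).

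We assume (A) until the end of Section 3. The letter $C$ denotes positive constants which may change from line to line but do not depend on $k$ or on the current penalty parameter.

The second derivative of $(z_i-x_i)^2/(U_i-z_i)$ is $2(U_i-x_i)^2/(U_i-z_i)^3$, and similarly for $L_i$. Hence all approximations are convex, with second derivatives bounded by $C$ on $X'$. Moreover $\nabla^2\tilde f\succeq2\eta^kI$, where

$$\eta^k=\epsilon\min_i\frac{\min\{U_i^k-x_i^k,\ x_i^k-L_i^k\}^2}{(U_i^k-L_i^k)^3},\qquad \eta:=\frac{\epsilon\ell_1^2}{8\ell_2^3}\le\eta^k\le C .$$

Within one iteration we omit the index $k$ and the argument $x=x^k$. We write

$$d=y-x,\qquad\delta=\|d\|,\qquad a_j=\nabla h_j(x)^Td .$$

Note that $\delta\le C$.

*Lemma 2.4.*

(a) $h+a\le b$, $\ b^+\le(1-\gamma)h^+$ and $h-b\le h^+$.

(b) $\nabla f^Td\le-2\eta^k\delta^2+v^T(h-b)$.

(c) $\|h^+\|\le C\delta$ and $\|b^+\|\le C\|h^+\|^2\le C\delta^2$.

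(d) If $\delta<\omega\ell_1$, then $v^Tb^-=0$. Whenever $v_j>0$, we have $|b_j|+|h_j+a_j|\le C\delta^2$ and $|h_j|\le C\delta$.

(e) $E(x,v)\le C\delta$.

*Proof.* Convexity gives $h+a\le\tilde h(y)\le b$. The rest of (a) follows from the definition of $b$, since $h_j\le b_j\le0$ for $j>M$.

By (2) and convexity,

$$-\nabla\tilde f(y)^Td=\sum_jv_j\nabla\tilde h_j(y)^Td\ge v^T(\tilde h(y)-h)=v^T(b-h).$$

Adding $(\nabla\tilde f(y)-\nabla f)^Td\ge2\eta^k\delta^2$ gives (b).

If $h_j>0$, then $\gamma h_j\le-a_j\le C\delta$ by (a). With (A3) this proves (c).

If $v_j>0$, then $\tilde h_j(y)=b_j$, so $|h_j+a_j-b_j|\le C\delta^2$. If in addition $b_j<0$, a move limit is active. Then $\delta\ge\omega\ell_1$, and the bounded number $|b_j|$ is at most $C\delta^2$. With (c) this proves (d).

Finally, (2) and the bound on the second derivatives give $\|\nabla_x\mathcal L(x,v)\|\le C\delta$. With (c) and (d) we obtain (e). ∎

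## 3 Sequential convex programming

*Definition 3.1.* For $r>0$ and $u\ge0$ the augmented Lagrangian is

$$\Phi_r(x,u)=f(x)+\min_{z\ge h(x)}\Big(u^Tz+\frac r2\|z\|^2\Big). \tag{3}$$

The minimum is attained at $w=\max(h,-u/r)$. We put $s=w-h\ge0$ and $p=u+rw=(u+rh)^+$. The *exact slope* and the *reduced slope* are

$$D^{\rm ex}=-\nabla f^Td-p^Ta+(u-v)^Tw,\qquad D^{\rm red}=-\nabla f^Td+p^T(w-b^+)+(u-v)^Tw .$$

The function $\Phi_r$ is continuously differentiable, and $-D^{\rm ex}$ is its derivative in the direction $(d,v-u)$. The reduced slope is modelled on the slack-variable search of Gill *et al.* (1992). We shall use that $w^+=h^+$, $p^Ts=0$ and $\Phi_r\ge\mathcal L$.

Let $D$ denote one of the two slopes, fixed for the whole run. The algorithm reads as follows.

Step 0: Choose $x^0\in X$, $u^0\ge0$, $c,\psi\in(0,1)$ and $r=r_{-1}>0$. Let $k=0$.

Step 1: Choose the asymptotes and $\mu_k$, and compute a KKT pair $(y^k,v^k)$ of $SP(x^k,\mu_k)$.

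Step 2: If $y^k=x^k$, stop.

Step 3: While $D<\eta^k\delta_k^2/4$, replace $r$ by $10r$. Call the final values $r_k$ and $D_k$.

Step 4: Let $\varphi(t)=\Phi_{r_k}(x^k+td^k,\,u^k+t(v^k-u^k))$. Let $\sigma_k$ be the largest $t\in\{1,\psi,\psi^2,\dots\}$ with $\varphi(t)\le\varphi(0)-ctD_k$.

Step 5: Put $x^{k+1}=x^k+\sigma_kd^k$ and $u^{k+1}=u^k+\sigma_k(v^k-u^k)$. Increase $k$ and go to Step 1.

With $\mu_k=0$ and the exact slope this is Zillober's algorithm. Unless stated otherwise, our results hold for both slopes. If the algorithm stops, $(x^k,v^k)$ is a KKT pair by Lemma 2.4(e). Statements about limits refer to infinite runs. We take $V\ge\|u^0\|$, so that $\|u^k\|\le V$ for all $k$, and we put $B=5V$.

*Lemma 3.2.* For every $r>0$,

$$D^{\rm ex}\ge D^{\rm red}\ge2\eta^k\delta^2+v^T(s-b^-)+(u-v)^T(2w-b^+)+rw^T(w-b^+), \tag{4}$$

$$D\ge2\eta^k\delta^2+\gamma r\|w\|^2-B\|w\| . \tag{5}$$

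If $\delta<\omega\ell_1$, then also

$$D\ge2\eta^k\delta^2+v^Ts+\frac\gamma2r\|w\|^2-\frac{2\|u-v\|^2}{\gamma r}. \tag{6}$$

*Proof.* Since $p^Tw=p^Th$, we have $D^{\rm ex}-D^{\rm red}=p^T(b^+-h-a)\ge0$. Insert Lemma 2.4(b) into $D^{\rm red}$, and use $b-h=(b^+-w)+(s-b^-)$ and $p=u+rw$. This gives (4).

From $0\le b^+\le(1-\gamma)w^+$ we get $\|2w-b^+\|\le2\|w\|$ and $w^T(w-b^+)\ge\gamma\|w\|^2$. If $b_j<0$, then $h_j\le b_j$ and so $s_j-b_j^-\ge w_j$. Otherwise $s_j-b_j^-\ge0$. Hence $v^T(s-b^-)\ge-V\|w\|$, and (5) follows. For (6) use $v^Tb^-=0$ and Young's inequality. ∎

By (5),

$$r\|w\|\le 2B/\gamma\quad\text{or}\quad r\|w\|^2\le2D/\gamma . \tag{7}$$

In particular, $r\|w\|\le C(1+\sqrt{rD})$ after Step 3.

The next lemma shows that an increase of $r$ raises the merit function by only $O(1/r)$. Summing such increases as a geometric series is an idea from the SQP analysis of Gill *et al.* (1992). We write $\Phi_k=\Phi_{r_k}(x^k,u^k)$.

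*Lemma 3.3.* If a value $r$ is rejected in Step 3, then

$$r\|w\|\le B/\gamma,\qquad r\delta^2\le B^2/(\gamma\eta),\qquad \Phi_{10r}(x,u)-\Phi_r(x,u)\le\tfrac92r\|w\|^2 . \tag{8}$$

Steps 3 and 4 terminate. With $\Gamma=5B^2/\gamma^2$ and $J_k=\Gamma/r_k-\Gamma/r_{k+1}$,

$$\Phi_{k+1}\le\Phi_k-c\sigma_kD_k+J_k,\qquad\sum_kJ_k^\nu<\infty\quad\text{for all }\nu>0. \tag{9}$$

Moreover $|\Phi_k|\le C$, $\sum_k\sigma_kD_k\le C$ and $\sum_k\sigma_k\delta_k^2\le C$.

*Proof.* For a rejected value, (5) gives $\eta\delta^2+\gamma r\|w\|^2\le B\|w\|$. This proves the first two inequalities of (8). The third holds because $\partial\Phi_r/\partial r=\|w\|^2/2$ and $\|w\|$ is nonincreasing in $r$.

Step 3 terminates since $\delta>0$. Step 4 terminates since $\varphi'(0)\le-D_k<0$.

By (8), a rejection raises the merit function by at most $\Gamma/r-\Gamma/(10r)$. Thus $\Phi_r+\Gamma/r$ does not increase in Step 3, and it falls by at least $c\sigma_kD_k$ in Step 5. This gives the recursion in (9). A nonzero $J_k$ is at most $\Gamma/r_k$ and occurs at most once for each value $r_k=10^ir_{-1}$, so $\sum J_k^\nu$ converges. The remaining claims follow from $\Phi_k\ge\mathcal L(x^k,u^k)\ge-C$ and $D_k\ge\eta\delta_k^2/4$. ∎

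We can now remove (Z3) and (Z4) without any additional smoothness.

*Theorem 3.4.* Under (A), every accumulation point of $(x^k)$ is stationary, and $\delta_k\to0$.

*Proof.* Suppose that an accumulation point $x^*$ is not stationary. Then $E(x^*,\cdot)$ is positive on the compact set $\mathcal U=\{u\ge0\mid\|u\|\le V\}$. By continuity and Lemma 2.4(e), there are a ball around $x^*$ and $\delta_*>0$ such that $\delta_k\ge\delta_*$ whenever $x^k$ lies in the ball.

The steps starting in the ball have total length at most $\sum\sigma_k\delta_k^2/\delta_*<\infty$. Choose an iterate whose distance to $x^*$, added to the remaining part of this length, is less than the radius. All later iterates stay in the ball. Hence $\delta_k\ge\delta_*$ for all large $k$, and by (8) the parameter $r_k$ is eventually equal to some $r$.

The gradient of $\Phi_r$ is uniformly continuous on $X\times\mathcal U$, the search directions are bounded, and $\varphi'(0)\le-D_k\le-\eta\delta_*^2/4$. Therefore $\sigma_k$ is bounded away from zero. This contradicts $\sum\sigma_k\delta_k^2<\infty$.

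For any KKT pair $(x^*,u^*)$, Lemma 2.4(a) and (b) give

$$2\eta\delta^2\le\|\nabla_x\mathcal L(x,u^*)\|\,\delta+(v-u^*)^T(h-b). \tag{10}$$

The last term is at most $v^Th^++(u^*)^T(h^+-h)$. Hence $\delta_k\to0$ along every subsequence with $x^k\to x^*$. Since $X$ is compact and all accumulation points are stationary, $\delta_k\to0$. ∎

For the rest of this section, the gradients of $f$ and $h_j$ are Lipschitz continuous on $X$.

The vector $u^k$ is an average of earlier multipliers and cannot in general be controlled by $\delta_k$. As a substitute for (Z4) we use an average of the earlier primal steps:

$$R_0=1,\qquad R_{k+1}=(1-\gamma\sigma_k)R_k+\gamma\sigma_k\delta_k^2 .$$

Clearly $0<R_k\le C$. Let $E_k=E(x^k,u^k)$.

*Lemma 3.5.*

(a) Let $0<\beta\le2$, $z_k\ge0$ and $z_{k+1}\le(1-\gamma\sigma_k)z_k+C\sigma_k\delta_k^\beta$. Then $z_k\le C'R_k^{\beta/2}$ with $C'=\max\{z_0,C/\gamma\}$.

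(b) $E_{k+1}^2\le(1-\sigma_k)E_k^2+C\sigma_k\delta_k^2$ and $E_k^2\le CR_k$.

*Proof.* By concavity, $R_{k+1}^{\beta/2}\ge(1-\gamma\sigma_k)R_k^{\beta/2}+\gamma\sigma_k\delta_k^\beta$. So (a) follows by induction.

The function $E$ is convex in $u$, and it is Lipschitz in $x$ uniformly for $u\in\mathcal U$. Lemma 2.4(e) therefore gives $E_{k+1}\le(1-\sigma_k)E_k+C\sigma_k\delta_k$. Convexity of the square and (a) yield (b). ∎

*Theorem 3.6.* Under (A) and with Lipschitz gradients, $\sum\sigma_k=\infty$ and $E_k\to0$. Thus every accumulation point of $(x^k,u^k)$ is a KKT pair.

*Proof.* Suppose that $\sum\sigma_k<\infty$. Then $x^k$ converges to a point $x^*$, which has a multiplier $u^*$ by Theorem 3.4. Let $\varrho=\|x-x^*\|$.

For large $k$, Lemma 2.4 gives $v^Tb\ge0$ and $(u^*)^Tb\le C\varrho^2$. Since $(v-u^*)^Th(x^*)\le0$, Taylor's formula gives

$$(v-u^*)^Th(x)\le\big(\nabla_x\mathcal L(x,v)-\nabla_x\mathcal L(x,u^*)\big)^T(x-x^*)+C\varrho^2\le C(\delta\varrho+\varrho^2).$$

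By (10) we get $\delta^2\le C(\delta\varrho+\varrho^2)$, that is, $0<\delta_k\le C\varrho_k$. Hence $\varrho_{k+1}\ge(1-C\sigma_k)\varrho_k$ for large $k$. As $\sum\sigma_k<\infty$, this keeps $\varrho_k$ away from zero, a contradiction.

Now $\sum\sigma_k=\infty$ and $\delta_k\to0$ imply $R_k\to0$, and Lemma 3.5(b) applies. ∎

To obtain convergence of the whole sequence, we consider the Lagrangian with squared multipliers,

$$G(x,\lambda)=f(x)+\sum_{j=1}^m\lambda_j^2h_j(x).$$

It does not involve $r$.

*Definition 3.7.* Problem (1) has property (Ł) if for every critical point $\bar\pi\in X\times\mathbb R^m$ of $G$ there are $\theta\in[\frac12,1)$ and $C$ such that

$$|G(\pi)-G(\bar\pi)|^\theta\le C\|\nabla G(\pi)\|\quad\text{for all }\pi\text{ near }\bar\pi .$$

This inequality holds for every real analytic function (Łojasiewicz 1963) and for every semialgebraic $C^1$ function (Kurdyka 1998; Bolte *et al.* 2007). So (Ł) holds if $f$ and the $h_j$ are all real analytic, or all semialgebraic. We now come to the main result.

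*Theorem 3.8.* Assume (A), Lipschitz gradients and (Ł). Then the algorithm either stops at a stationary point, or

$$\sum_k\|x^{k+1}-x^k\|<\infty$$

and $x^k$ converges to a stationary point $x^*$. In the latter case every accumulation point of $(u^k)$ or $(v^k)$ is a multiplier for $x^*$. This holds whether or not $(r_k)$ is bounded.

*Proof.* The statement on multipliers follows from Lemma 2.4(e) and Theorems 3.4 and 3.6, once the length is known to be finite. We prove this in three parts.

(i) *The values $\mathcal L(x^k,v^k)$.* Let $\pi^k=(x^k,\sqrt{v^k})$, with the root taken componentwise. Then $G(\pi^k)=\mathcal L(x^k,v^k)$, and $\|\nabla G(\pi^k)\|\le C\delta_k\to0$ by Lemma 2.4(d) and (e).

The accumulation points of $(\pi^k)$ thus form a compact set $Z$ of critical points of $G$. By (Ł), $G$ is locally constant on $Z$, so it takes finitely many values there. Also $G=f$ on $Z$, because $\lambda_jh_j=0$ at critical points. Hence $f(x^k)$ has finitely many accumulation values. Since $f(x^{k+1})-f(x^k)\to0$, it converges to some $f^*$, and $G=f^*$ on $Z$.

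Cover $Z$ by finitely many neighbourhoods from (Ł). Let $\theta$ be the largest of their exponents, and put $\beta=1/\theta\in(1,2]$. Then

$$|\mathcal L(x^k,v^k)-f^*|\le C\delta_k^\beta \tag{11}$$

for large $k$. Since $\delta_k>0$, this holds for all $k$ after enlarging $C$.

(ii) *Transfer to the merit function.* We claim that

$$|\Phi_k-f^*|\le C\big(R_k^{\beta/2}+D_k\big). \tag{12}$$

We derive three recursions, using $\delta^2\le C\delta^\beta$. First, by Lemma 2.4(a),

$$h_j^+(x^{k+1})\le(1-\gamma\sigma_k)h_j^+(x^k)+C\sigma_k\delta_k^\beta .$$

Second, Lemma 2.4(b) and (d) give $\nabla f^Td\le\mathcal L(x,v)-f+C\delta^2$. So by (11),

$$(f(x^{k+1})-f^*)^+\le(1-\sigma_k)(f(x^k)-f^*)^++C\sigma_k\delta_k^\beta .$$

Third, let $A_k=|\mathcal L(x^k,u^k)-f^*|$. We have

$$\mathcal L(x^k,u^{k+1})=(1-\sigma_k)\mathcal L(x^k,u^k)+\sigma_k\mathcal L(x^k,v^k),\qquad \|\nabla_x\mathcal L(x^k,u^{k+1})\|\le E_k+C\delta_k .$$

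Taylor's formula and (11) give $A_{k+1}\le(1-\sigma_k)A_k+\sigma_kE_k\delta_k+C\sigma_k\delta_k^\beta$. We add the recursion of Lemma 3.5(b) and use $2E_k\delta_k\le E_k^2+\delta_k^2$. This yields

$$A_{k+1}+E_{k+1}^2\le(1-\sigma_k/2)(A_k+E_k^2)+C\sigma_k\delta_k^\beta .$$

As $\gamma\le\frac12$, Lemma 3.5(a) bounds $\|h^+(x^k)\|$, $(f(x^k)-f^*)^+$ and $A_k$ by $CR_k^{\beta/2}$. Taking $z=h^+$ in (3), we have

$$\mathcal L(x,u)\le\Phi_k\le f+V\|h^+\|+\frac{r_k}2\|h^+\|^2 .$$

By (7) and $\|h^+\|\le\|w\|$, the last term is at most $C(\|h^+\|+D_k)$. This proves (12).

(iii) *The length.* We adapt the usual Łojasiewicz argument (see Attouch and Bolte 2009) to a sequence which may jump upwards and change sign. Put

$$F_k=\Phi_k-f^*+\frac{c\eta}{8\gamma}R_k,\qquad S_k=D_k+R_k .$$

By (9) and $D_k\ge\eta\delta_k^2/4$, with $c_1=\min\{c/2,\,c\eta/8\}$,

$$F_{k+1}\le F_k'+J_k,\qquad\text{where } F_k':=F_k-c_1\sigma_kS_k .$$

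Both $F_k$ and $F_k'$ are bounded by Lemma 3.3. By (12), every $t\in[F_k',F_k]$ therefore satisfies

$$|t|\le C\min\{1,\ S_k^{\beta/2}+S_k\}\le CS_k^{\beta/2}.$$

The function $\chi(t)=\operatorname{sign}(t)|t|^{1-\theta}$ is increasing and locally absolutely continuous. Its derivative $(1-\theta)|t|^{-\theta}$ is at least $S_k^{-1/2}/C$ almost everywhere on $[F_k',F_k]$. Hence

$$\sigma_k\delta_k\le C\sigma_k\sqrt{S_k}\le C\big(\chi(F_k)-\chi(F_k')\big).$$

Moreover $\chi(t+J)\le\chi(t)+2J^{1-\theta}$ for all real $t$ and all $J\ge0$. It follows that

$$\|x^{k+1}-x^k\|\le C\big(\chi(F_k)-\chi(F_{k+1})+2J_k^{1-\theta}\big).$$

The partial sums of the right-hand side are bounded, by (9) and the boundedness of $F_k$. So $x^k$ converges, and the limit is stationary by Theorem 3.4. ∎

We close this section with quantitative results, for which the step sizes must be estimated. Let $r=r_k$ and $t\in(0,1]$, and put $e=h(x+td)-h-ta$, so that $\|e\|\le Ct^2\delta^2$.

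Let $\zeta$ be any vector with $w+\zeta\ge h+a$. Then $w+t\zeta+e\ge h(x+td)$, so this vector is admissible in (3) at the trial point. Expanding, and using $\|p\|\le V+r\|w\|$, we obtain

$$\varphi(t)-\varphi(0)\le-tD^{\rm ex}+tp^T(\zeta-a)+t^2(v-u)^T\zeta+\frac r2\|t\zeta+e\|^2+C(1+r\|w\|)t^2\delta^2 . \tag{13}$$

*Lemma 3.9.*

(a) For the reduced slope, $1/\sigma_k\le C(1+\sqrt{r_kD_k})$.

(b) For the exact slope, $1/\sigma_k\le C(1+r_kD_k)$ in every iteration in which $p_j>0$ implies $v_j>0$.

*Proof.* Take $\zeta=\xi-w$. In case (a) let $\xi=b^+$. In case (b) let $\xi_j=h_j+a_j$ if $p_j>0$, and $\xi_j=b_j^+$ otherwise. By Lemma 2.4, $\xi\ge h+a$ and $\|\xi\|\le C\delta^2$. In both cases the first two terms on the right of (13) add up to $-tD$. With $Q=(u-v)^Tw+\frac r2\|w\|^2$ we get

$$\varphi(t)-\varphi(0)+tD\le t^2\big[Q+C(1+r\|w\|)\delta^2+r\|\xi\|^2+Crt^2\delta^4\big].$$

By (4) and Lemma 2.4(c) and (d), $2Q\le D+C(1+r\|w\|)\delta^2$. We also have $\delta^2\le CD$ and $r\|w\|\le C(1+\sqrt{rD})$. So the bracket is at most $CD(1+rD)$.

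In case (a), $r\|\xi\|^2\le r\|w\|\,\|b^+\|$, so the bracket is even at most $CD(1+\sqrt{rD}+t^2rD)$.

The test in Step 4 is therefore passed by all $t$ below a fixed multiple of $(1+\sqrt{rD})^{-1}$ in case (a), and of $(1+rD)^{-1}$ in case (b). ∎

*Theorem 3.10.* Assume (A) and Lipschitz gradients. Let $0<\tau\le1$, and suppose that $E(x^k,v^k)>\tau$ for all $k<K$.

(a) For the exact slope, $K\le C\tau^{-3}$.

(b) For the reduced slope, these $K$ iterations use at most $C\tau^{-2}$ evaluations of the functions and their gradients, including the line searches.

The constant depends only on the problem, on $\epsilon$ and $\omega$, on Step 0 and on the constants in (A).

*Proof.* All sums over $k$ extend over $k<K$. For these $k$ we have $\delta_k\ge\tau/C$, and hence $r_k\le C\tau^{-2}$ by (8).

(b) Let $q_k=\sqrt{D_k}/\tau\ge1/C$. Lemma 3.9 gives $1/\sigma_k\le Cq_k$. So iteration $k$ needs at most $Cq_k$ evaluations, and $q_k\le C\sigma_kD_k/\tau^2$. Now use $\sum\sigma_kD_k\le C$.

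(a) Put $T_k=\sigma_k+r_k\sigma_k\delta_k^2$ and $\Delta_j^k=\min\{p_j,\ r_k\sigma_ka_j^-\}$. Lemma 3.3 gives $\sum T_k\le C\tau^{-2}$. We first show that

$$\delta_k\le C\Big(T_k+\sum_j\Delta_j^k\Big). \tag{14}$$

This is clear if $\sigma_k=1$. Otherwise $t=\sigma_k/\psi$ was rejected in Step 4, and we apply (13) with the following vector $\zeta$.

- If $a_j>0$, Lemma 2.4(a) gives $h_j+a_j\le0$, and hence $w_j\le0$. Take $\zeta_j=\min\{a_j,-w_j\}$. Then $\zeta_j\le a_j$ and $r\zeta_j^2\le u_ja_j\le C\delta$.
- If $a_j\le0$, take $\zeta_j=a_j$ when $rt|a_j|\le p_j$, and $\zeta_j=0$ otherwise. Then $p_j(\zeta_j-a_j)+rt\zeta_j^2=|a_j|\min\{p_j,rt|a_j|\}\le C\delta\Delta_j^k$.

We have $w+\zeta\ge h+a$ and $\|\zeta\|\le C\delta$. Since $t$ was rejected, (13) yields

$$(1-c)D\le C\Big(\delta\sum_j\Delta_j^k+t\delta+\sqrt{rD}\,t\delta^2+rt^3\delta^4\Big).$$

By Young's inequality, the third term contributes at most $(1-c)D/2+Crt^2\delta^4$. Hence $D\le C\delta(T_k+\sum_j\Delta_j^k)$, and (14) follows from $D\ge\eta\delta^2/4$.

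It remains to sum the $\Delta_j^k$. Let $p^k$ be the vector $p$ after Step 3, and define $p^K$ with $r_K:=r_{K-1}$. We have

$$u_j^{k+1}+r_kh_j(x^{k+1})\le u_j+r_kh_j+r_k\sigma_ka_j+CT_k .$$

If $a_j\le0$, the positive part of the right-hand side is at most $p_j^k-\Delta_j^k+CT_k$. The same holds if $a_j>0$. Indeed, then $\Delta_j^k=0$ and $a_j\le-h_j$, so the first three terms add up to at most $(1-\sigma_k)(u_j+r_kh_j)+\sigma_kV$. Thus

$$p_j^{k+1}\le p_j^k-\Delta_j^k+CT_k\qquad\text{if }r_{k+1}=r_k .$$

If $r_{k+1}>r_k$, then $p_j^{k+1}\le V+10B/\gamma$ by (8), so the inequality holds with this constant added. This happens at most $C(1+\log(1/\tau))$ times. Since $p_j^0\le C$, summation gives $\sum_k\Delta_j^k\le C\tau^{-2}$. By (14), $K\tau\le C\sum\delta_k\le C\tau^{-2}$. ∎

*Theorem 3.11.* In Theorem 3.8, let the gradients of the constraints active at $x^*$ be linearly independent, with multiplier $u^*$. If the exact slope is used, assume also $u_j^*>0$ for all active $j$. Let $\theta$ be an exponent in (Ł) at $(x^*,\sqrt{u^*})$. Then $u^k\to u^*$, and

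$$\|x^k-x^*\|=\begin{cases}O(q^k)\ \text{ for some }q\in(0,1),&\theta=\frac12,\\[2pt] O\big(k^{-(1-\theta)/(2\theta-1)}\big),&\theta>\frac12 .\end{cases}$$

*Proof.* The multiplier is unique, so $u^k,v^k\to u^*$, and (11) holds with $\beta=1/\theta$. Let $k$ be large.

For inactive constraints we have $p_j=0$. Under strict complementarity, $v_j>0$ for the active ones. So Lemma 3.9 gives $1/\sigma_k\le C(1+r_kD_k)$ for either slope.

The inactive components of $u$ and $v$, and the vector $\sum_j(u_j-v_j)\nabla h_j$, are $O(E_k+\delta)$. Linear independence and Lemma 3.5(b) give $\|u-v\|^2\le C(R_k+\delta^2)$. Hence (6) becomes

$$2\eta^k\delta^2+v^Ts+\frac\gamma2r\|w\|^2\le D+C(R_k+\delta^2)/r. \tag{15}$$

For a constant $\Gamma'>0$ define

$$H_k(r)=\Phi_r(x^k,u^k)-f^*+\Gamma'R_k/r,\qquad H_k=H_k(r_k),\qquad S_k'=D_k+R_k/r_k .$$

If $r_k\to\infty$, then (15) gives $r\|w\|^2\le CR_k/r$ for every value $r$ rejected in a late iteration. By (8) we can then choose $\Gamma'$ so that $H_k(10r)\le H_k(r)$ for these values. If $r_k$ is eventually constant, we choose $\Gamma'$ small instead. In both cases $\gamma\Gamma'/r_k\le c\eta/8$ for large $k$, and Step 4 yields

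$$H_{k+1}\le H_k-\sigma_kS_k'/C. \tag{16}$$

Since $H_k\ge\mathcal L(x^k,u^k)-f^*\to0$, it follows that $H_k>0$.

We have $\Phi_r(x,u)-\mathcal L(x,v)=(u-v)^Tw+\frac r2\|w\|^2+v^Ts$. By Young's inequality, (11) and (15), for $r\ge r_{-1}$,

$$H_k(r)\le C\big(\delta^\beta+D^++R_k/r\big),$$

where $D$ is evaluated at $r$. As $H_k$ is bounded, the choice $r=r_k$ gives $H_k^{2\theta}\le CS_k'$.

If $r$ was increased in iteration $k$, the choice $r=r_k/10$ and (8) give $H_k\le H_k(r_k/10)\le Cr_k^{-\beta/2}$. Since $H_k$ decreases, $H_k^{2\theta}\le C/r_k$ holds for all large $k$. For bounded $r_k$ this last bound is trivial. Therefore

$$\sigma_kS_k'\ge\frac{S_k'}{C(1+r_kS_k')}\ge\frac1C\min\Big\{S_k',\frac1{r_k}\Big\}\ge\frac{H_k^{2\theta}}C .$$

By (16), $H_k$ decreases geometrically if $\theta=\frac12$. Otherwise $H_{k+1}^{1-2\theta}-H_k^{1-2\theta}\ge1/C$ by convexity, so $H_k=O(k^{-1/(2\theta-1)})$. Finally,

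$$\sigma_k\delta_k\le C\sigma_k\sqrt{S_k'}\le C\,\frac{H_k-H_{k+1}}{H_k^\theta}\le C\big(H_k^{1-\theta}-H_{k+1}^{1-\theta}\big),$$

and hence $\|x^k-x^*\|\le CH_k^{1-\theta}$. ∎

*Remark.* For $C^2$ data, linear independence, strict complementarity and second-order sufficiency make the Hessian of $G$ at $(x^*,\sqrt{u^*})$ nonsingular. In that case $\theta=\frac12$.

## 4 Artificial variables

The subproblem $SP(x,0)$ may be infeasible. Zillober (1993) treats this case with one artificial variable per violated constraint and obtains a descent direction. We use a single variable, in the manner of Powell (1978) and Schittkowski (1983), and show that all results of Section 3 then apply under a constraint qualification.

*Definition 4.1.* The auxiliary problem $AP_\rho(x)$ is

$$\min_{z\in X',\ 0\le\mu\le1}\ \tilde f(z)+\frac\rho2\mu^2\quad\text{s.t. }\tilde h_j(z)\le\mu h_j^+(x),\quad j=1\dots M .$$

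This problem is convex and separable. We choose $\rho\ge1$ and $V_0>0$ at the start, and carry out Step 1 as follows.

Step 1′: Choose asymptotes satisfying (A1). If a KKT pair of $SP(x^k,0)$ with $\|v\|\le V_0$ is found, accept it. Otherwise solve $AP_\rho(x^k)$. While its solution has $\mu>1-1/\rho$, replace $\rho$ by $10\rho$ and solve again. Accept the final $(y,v,\mu)$.

The extended Mangasarian–Fromovitz condition reads:

(MF) For every $x\in X$ there is $z\in X$ with $\nabla h_j(x)^T(z-x)<0$ for all $j\le M$ with $h_j(x)\ge0$.

*Theorem 4.2.* Under (MF), Step 1′ is well defined and (A) holds for every starting point. In particular, if the data are real analytic, or semialgebraic with Lipschitz gradients, then every run stops at or converges to a stationary point.

*Proof.* Fix $\hat x\in X$ and a corresponding $z$ from (MF). For small $t>0$ and any $x\in X$, the point $\hat z=x+t(z-x)$ lies in $X'$, and

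$$\tilde h_j(\hat z)\le h_j(x)+t\nabla h_j(x)^T(z-x)+Ct^2 .$$

For $x=\hat x$ and a small fixed $t$, the right-hand side is less than $h_j^+(x)$ for all $j\le M$. This persists, with a margin, near $\hat x$. By compactness there is $\nu>0$ such that every $x\in X$, with any asymptotes satisfying (A1), admits a point $\hat z\in X'$ with $\tilde h_j(\hat z)\le h_j^+(x)-2\nu$ for all $j\le M$.

Let $\bar h\ge\nu$ bound all $h_j$ on $X$, and put $\hat\mu=1-\nu/\bar h$. Then $\tilde h_j(\hat z)\le\hat\mu h_j^+(x)-\nu$. So $AP_\rho(x)$ satisfies Slater's condition and has a solution $(y,\mu)$ with multipliers $v$. The pair $(y,v)$ satisfies (2).

Let $W$ be a uniform bound for the oscillation of $\tilde f$ on $X'$. The saddle point inequality at $(\hat z,\hat\mu)$ gives

$$\frac\rho2\mu^2+\nu\sum_{j\le M}v_j\le W+\frac\rho2\hat\mu^2 . \tag{17}$$

Thus $\mu^2\le\hat\mu^2+2W/\rho\le(1-1/\rho)^2$ for all large $\rho$, uniformly in $x$. Hence $\rho$ never exceeds some $\bar\rho$, and $\mu_k\le1-1/\bar\rho$.

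By (17), the $v_j$ with $j\le M$ are bounded. At most one bound of $X'$ is active in each coordinate, so (2) bounds the remaining multipliers. Finally, if $0<\mu<1$, optimality with respect to $\mu$ gives $\rho\mu=\sum_{j\le M}v_jh_j^+(x)$. Therefore $\mu_k\le C\|h^+(x^k)\|$. This proves (A), and Theorem 3.8 applies. ∎

## 5 Examples

Both examples concern Zillober's algorithm, that is, $\mu_k=0$ and the exact slope. Since $n=1$, we write the iteration index as a subscript.

### 5.1 The penalty parameter can diverge

Let $X=[-\frac14,\frac14]$, $L=-1$, $U=1$, $c\le\frac12$, and

$$f(x)=-x,\qquad h_1(x)=g(x)-g(x)^3,\qquad g(x)=\frac x{1-x}.$$

The data are rational, and $h_1'>0$ on $X$. The only stationary point is $x^*=0$, with multiplier $1$. We start the multipliers of the bounds at zero. They will remain zero, so we write $h,u,v,p$ for the first components.

The approximation $\tilde h$ is the linearization of $h$ in the variable $g$. For small $x\neq0$, the subproblem is therefore solved by the point $y$ with $g(y)=-2g(x)^3/(1-3g(x)^2)$. With $\kappa=2(1+\epsilon)$ we find

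$$y=-2x^3+O(x^4),\qquad v=1+\kappa x+O(x^2),$$

$$h=x+x^2+O(x^3),\qquad a=-h-x^2+O(x^3).$$

Suppose that $|u-1|\le0.01$ and $r|h|\le\frac12$. Then $0<p<2$ and $w=h$. With $Q=(u-v)h+\frac r2h^2$ we obtain

$$D=(\kappa+1+p)x^2+2Q+O(x^3),$$

$$\Phi_r(x,u)-\Phi_r(y,v)\ge(\kappa+1)x^2+Q+O(x^3).$$

Since $\eta^k\le\epsilon/8$, a value $r$ can be rejected only if $Q<0$. In that case $r|h|\le2|u-v|\le0.04$ for small $x$. So $r|h|\le\frac12$ is preserved in Step 3.

The decrease for the full step exceeds $D/2$ by at least $\frac12(\kappa+1-p)x^2+O(x^3)>0$. Hence the full step is accepted. Both suppositions then hold again at $(y,v)$.

Thus for $|u_0-1|\le0.01$ and every sufficiently small $x_0\ne0$, all steps are full steps, and

$$x_k\sim-2x_{k-1}^3,\qquad u_k-v_k\sim\kappa x_{k-1}.$$

Now $D_k>0$ requires $r_k\ge-2(u_k-v_k)/h(x_k)-C$. Therefore

$$r_k\ge(\kappa+o(1))\,x_{k-1}^{-2}\to\infty .$$

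Here (Z1)–(Z3) hold, while (Z4) fails. Theorems 3.8 and 3.11 cover these runs.

### 5.2 Theorem 3.6 fails for $C^1$ data

Let $f(x)=|x|^{3/2}$, $X=[-1,1]$, $M=0$, $L=x-1$ and $U=x+1$. Let both components of $u_0$ lie in $(0,r_{-1}/2]$. For small $x$ we have $v=0$ and

$$d(x)=-\operatorname{sign}(x)\Big(\sqrt{1+|f'(x)|/\epsilon}-1\Big).$$

Along the search segment, $\Phi_r=f-\|u\|^2/(2r)$. Since $u_{k+1}=(1-\sigma_k)u_k$, Step 4 implies

$$f(x_{k+1})\le f(x_k)-\sigma_kf(x_k)^{2/3}/C .$$

Hence $\sigma_k\le C\big(f(x_k)^{1/3}-f(x_{k+1})^{1/3}\big)$. For small $x_0$ we get $\sum\sigma_k\le\frac12$, and so $u_k\ge u_0/2$ for all $k$.

Each map $x\mapsto x+\psi^id(x)$ is analytic and nonconstant on either side of $0$. So only countably many small starting points lead to $0$ in finitely many steps. For all the others $x_k\to0$, but $u_k$ stays away from the unique multiplier $0$.

## 6 Conclusion

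The convergence of SCP does not depend on a bounded penalty parameter. With safeguarded asymptotes and bounded subproblem multipliers, all accumulation points of the designs are stationary. For analytic data, or semialgebraic data with Lipschitz gradients, the designs converge to one point. With an artificial variable, the assumption on the subproblems can be replaced by (MF).

Two questions remain open. We do not know whether the exponent $3$ for the exact slope in Theorem 3.10 is sharp, or whether the rates of Theorem 3.11 hold without linear independence.
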